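# Optimal Regret for Linear Dynamical Systems in Terms of the Hindsight-Optimal Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of a known, unconstrained, controllable linear system with time-varying, $\alpha$-strongly convex and $l$-smooth costs. Nonhoff and Müller (2020) bounded the regret by the squared path length of the stage-cost minimizers, and asked for a less conservative bound based on the optimal trajectory. We show that the regret can be bounded by a horizon-independent multiple of the summed squared $k$-th differences of that trajectory, for every $k\ge1$, plus an initial-state term. The minimizers need not be steady states and may vary arbitrarily. We then determine the best multiple. For every controllable system with nonzero state matrix and all sufficiently large $\kappa=l/\alpha$, it is of order $l\kappa^{k-1/2}$. If $p$ cost functions are previewed, it is of order $l\kappa^{k-1/2}(1+p)^{-1}e^{-\Theta(p/\sqrt\kappa)}$. The hidden constants depend only on the system and on $k$. The lower bound holds for randomized algorithms and quadratic tracking costs.

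## 1. Introduction

In online convex optimization (OCO), a decision is made before the cost function that evaluates it is known (Zinkevich, 2003). Without dynamics, the best decisions in hindsight are the minimizers of the individual costs. For strongly convex and smooth costs, the regret against them is bounded by their path length (Mokhtari et al., 2016) and by their squared path length (Zhang et al., 2017). With dynamics, the best trajectory in hindsight is no longer the sequence of minimizers. One must then decide which of the two should measure the difficulty of the problem.

Existing horizon-independent bounds use the variation of the problem data. Nonhoff and Müller (2020) bound the regret by the squared path length of the minimizers. They assume that these are steady states, that the costs are separable, and that the norm of the state matrix and the condition numbers of the costs are suitably limited. Their later work covers constraints, and also economic costs with the optimal steady states as benchmark (Nonhoff and Müller, 2021, 2022). For fixed quadratic weights, Karapetyan et al. (2023) use the path length of a reference, and Goel and Hassibi (2022) the squared path length of a disturbance. Li et al. (2019) use the variation of the optimal steady states and of associated bias functions. They also prove exponential decay of the regret in the length of a prediction window, with a nearly matching lower bound for a specially constructed system.

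Another line of work uses the variation of an arbitrary comparator, at the price of a power of the horizon $T$. For path length $P$, the rates are $\sqrt{T(1+P)}$ for convex costs with memory (Zhao et al., 2021) and, up to logarithms, $T^{1/3}P^{2/3}$ for linear quadratic control (Baby and Wang, 2022) and for strongly convex losses with switching costs (Li and Zhang, 2026). Wang et al. (2026) treat higher-order differences without dynamics. Jacobsen and Orabona (2024) give an obstruction to adapting to the squared path length of an arbitrary comparator.

This paper takes up three directions proposed by Nonhoff and Müller (2020): exploiting the optimal trajectory, admitting economic costs, and using predictions. We bound the regret by the squared $k$-th differences of the optimal trajectory, with no dependence on $T$. We also prove a lower bound for each fixed controllable system with $A\ne0$. Together, for large $\kappa$ and a preview of $p\le\sqrt\kappa$ steps, they show that the optimal coefficient has order
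$$\frac{l\,\kappa^{k-1/2}}{1+p}.$$
In particular, short previews gain a factor of order $p$ in a range where the known exponential decay gains only a constant. To our knowledge, both bounds are new even for $k=1$ and $p=0$.

The algorithm builds on known ideas. Reducing the problem to an objective with finite memory, and passing accelerated gradient iterations through a prediction window, are due to Li et al. (2018, 2019). Madden et al. (2020) apply restarted acceleration to outdated costs. We use such iterations to reconstruct the past of the optimal trajectory, extrapolate it, and correct the extrapolation by feedback.

Section 2 describes the setting and the algorithm. Section 3 states the bounds, Section 4 gives an example, and Section 5 concludes. The main proofs are in the appendices.

*Notation:* Vectors carry the Euclidean norm, sequences the $\ell^2$ norm and inner product, and operators the induced norm. Sequences are indexed by $1,\dots,T$ and vanish for $t\le0$, unless stated otherwise. The delay operator is $(qy)_t=y_{t-1}$, and $\Delta=I-q$. The letters $c,C$ denote positive constants that depend only on $(A,B,k)$ and may change between occurrences.

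## 2. Setting and Algorithm

### 2.1 Problem setup

Consider the system
$$x_t=Ax_{t-1}+Bu_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and given $x_0$. Write $z_t=(x_t,u_t)$. An algorithm with *preview* $p\ge0$ chooses $u_t$ knowing the cost functions $L_1,\dots,L_{t+p-1}$, where $L_t\equiv0$ for $t>T$. The protocol of Nonhoff and Müller (2020) is the case $p=0$. As in that paper, the regret is
$$\mathcal R=\sum_{t=1}^T L_t(z_t)-\sum_{t=1}^T L_t(z_t^*),$$
where $z^*$ minimizes the total cost subject to (1).

**Assumption 1.** For $1\le t\le T$, the function $L_t:\mathbb R^{n+m}\to\mathbb R$ is $\alpha$-strongly convex and $l$-smooth. We set $\kappa=l/\alpha$.

**Assumption 2.** The pair $(A,B)$ is controllable, and $\mu$ denotes its controllability index.

The algorithm knows $A,B,x_0,\alpha$ and $l$. We call $L_t$ a *tracking cost* if its minimizer $(\theta_t,\eta_t)$ is a steady state, that is, $\theta_t=A\theta_t+B\eta_t$. Our upper bounds do not require this property.

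For an integer $k\ge1$, we measure variation by
$$S_k=\|\Delta^kz^*\|^2=\sum_{t=1}^T\|(\Delta^kz^*)_t\|^2 .$$
Thus $S_1$ is the squared path length of the optimal trajectory. Since $z_t^*=0$ for $t\le0$, the first $k$ summands account for the start. The others vanish if $z^*$ is a polynomial in $t$ of degree less than $k$.

### 2.2 An accelerated gradient controller

Fix a deadbeat gain $K$, so that $A_K=A+BK$ satisfies $A_K^\mu=0$, and substitute $u_t=Kx_{t-1}+y_t$. The trajectories of (1) are then exactly
$$z=z^0+Ny,\qquad N=\sum_{i=0}^\mu N_iq^i,\qquad N_0=\begin{pmatrix}B\\ I\end{pmatrix},\quad N_i=\begin{pmatrix}A_K^iB\\ KA_K^{i-1}B\end{pmatrix}\ (i\ge1).$$
The free response $z^0$ vanishes for $t>\mu$, so $\|z^0\|\le C\|x_0\|$. With $\nu=\sum_i\|N_i\|$,
$$\frac{\|y\|}{1+\|K\|}\le\|Ny\|\le\nu\|y\|. \tag{2}$$
Hence the total cost
$$J(y)=\sum_{t=1}^TL_t\big(z_t^0+(Ny)_t\big)$$
is $\bar\alpha$-strongly convex and $\bar l$-smooth, where $\bar\alpha=\alpha/(1+\|K\|)^2$ and $\bar l=\nu^2l$. Let $y^*$ be its minimizer, $J^*=J(y^*)$, and $\bar\kappa=\bar l/\bar\alpha\le C\kappa$. Then $\mathcal R=J(y)-J^*$.

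For a sequence $a$, run Nesterov's accelerated method from $y^0=v^0=a$:
$$\tilde y^i=\frac{(i-1)y^{i-1}+2v^{i-1}}{i+1},\qquad y^i=\tilde y^i-\frac1{\bar l}\nabla J(\tilde y^i),\qquad v^i=v^{i-1}-\frac{i}{2\bar l}\nabla J(\tilde y^i).$$
For $r\ge1$, denote its output and its averaged gradient by
$$Y_r(a)=y^r,\qquad G_r(a)=\frac{2}{r(r+1)}\sum_{i=1}^r i\,\nabla J(\tilde y^i).$$
Set $Y_0(a)=a$ and $G_0(a)=\nabla J(a)$. For $r\ge0$, let $\sigma_r=(r+1)^2/(8\bar l)$.

> **Algorithm 1** (order $k$, preview $p$)
>
> *Parameters*
> $$r_*=\lceil2^{k+3}\sqrt{\bar\kappa}\,\rceil,\qquad r=\min\Big\{\Big\lfloor\frac p{3\mu}\Big\rfloor,r_*\Big\},\qquad j=\Big\lfloor\frac p{3\mu r_*}\Big\rfloor,$$
> $$W=r_*\mu+1,\qquad D=(r+1)\mu+1,\qquad\gamma=\frac{\sigma_r}{4D},$$
> $$M=\frac1W\sum_{i=W}^{2W-1}q^i,\qquad F=I-(I-M)^k.$$
> *Forecast*
> $$w=F\,Y_{r_*}(w) \tag{3}$$
> *Correction*
> $$a=w-\gamma q^Dh,\qquad h=(1-1/W)\,qh+G_r(a) \tag{4}$$
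> *Output*
> $$y=Y_{r_*}^{\circ j}\big(Y_r(a)\big),\qquad u_t=Kx_{t-1}+y_t \tag{5}$$

Here $\circ j$ denotes $j$-fold composition. Although (3)–(5) are written for whole sequences, they are explicit recursions in time. Indeed,
$$(\nabla J(y))_s=\sum_{i=0}^\mu N_i^\top\nabla L_{s+i}\big(z^0_{s+i}+(Ny)_{s+i}\big) \tag{6}$$
involves $y$ and the costs only up to index $s+\mu$. Therefore $Y_r(a)_s$ involves $a$ and the costs only up to index $s+r\mu$, and $G_r(a)_s$ only up to index $s+(r+1)\mu$.

Every term of $F$ has delay at least $W$. By induction on $t$, equations (3) and (4) thus determine $w_t$ and $a_t$ from $L_1,\dots,L_{t-1}$. If $p=0$, then $y=a$. If $p\ge1$, then $(r+jr_*)\mu\le2p/3<p$, so $y_t$ is determined by $L_1,\dots,L_{t+p-1}$. Hence Algorithm 1 has preview $p$. It uses on average at most $C(\sqrt\kappa+p)$ stage-cost gradients per time step.

In (3), the accelerated method improves the old forecasts using the costs revealed since. The filter $F$, which reproduces polynomials of degree less than $k$, extrapolates the result to the present. Equation (4) adds a delayed gradient descent with leakage, which reacts when a forecast error becomes expensive. Equation (5) spends the preview on further iterations.

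## 3. Theoretical Analysis

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $k\ge1$. There are $c,C>0$, depending only on $(A,B,k)$, such that for all $T\ge1$ and $p\ge0$, Algorithm 1 satisfies*
$$\mathcal R\le C\,\frac{l\,\kappa^{k-1/2}}{1+p}\,e^{-cp/\sqrt\kappa}\,\big(S_k+\|x_0\|^2\big).$$

The proof is in Appendix A. No bound on the gradients, on the minimizers or on $\|A\|$ is assumed. The next theorem, proved in Appendix B, limits any further improvement.

**Theorem 4.** *Let Assumption 2 hold with $A\ne0$, let $x_0=0$, and let $k\ge1$. There are $\kappa_0,c,C>0$, depending only on $(A,B,k)$, with the following property. For every $\kappa=l/\alpha\ge\kappa_0$ and $p\ge0$, there is $T_0$ such that, for every $T\ge T_0$ and every possibly randomized algorithm with preview $p$, some fixed sequence of quadratic tracking costs satisfies Assumption 1, has minimizers of norm at most $C$, and gives*
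$$S_k\le C\kappa^{1/2-k}\Big\lfloor\frac T{T_0}\Big\rfloor,\qquad \mathbb E\,\mathcal R\ge c\,\frac{l}{1+p}\,e^{-Cp/\sqrt\kappa}\Big\lfloor\frac T{T_0}\Big\rfloor .$$

The algorithm in Theorem 4 may know $T$, and it has full access to each revealed cost function.

Let $\Lambda_{k,p}$ be the infimum of all $\Lambda$ for which some algorithm with preview $p$ guarantees $\mathbb E\,\mathcal R\le\Lambda S_k$ for $x_0=0$, all $T$, and all costs satisfying Assumption 1.

**Corollary 5.** *If Assumption 2 holds, $A\ne0$ and $\kappa\ge\kappa_0$, then for all $p\ge0$,*
$$c\,\frac{l\,\kappa^{k-1/2}}{1+p}\,e^{-Cp/\sqrt\kappa}\ \le\ \Lambda_{k,p}\ \le\ C\,\frac{l\,\kappa^{k-1/2}}{1+p}\,e^{-cp/\sqrt\kappa}.$$

*Proof.* The upper bound is Theorem 3. For the lower bound, divide the two estimates in Theorem 4. ∎

For $p\le\sqrt\kappa$, the two sides agree up to a constant factor. The regret in Theorem 4 grows linearly in $T$ while the minimizers stay bounded. Allowing an additive term $o(T)$ in the guarantee therefore does not avoid the lower bound.

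**Remark 6.** The condition $A\ne0$ is necessary. If $A=0$, then $z_t^*$ minimizes $L_t$ on the subspace $x=Bu$. The choice $z_t=z_t^*-(\Delta^kz^*)_t$ uses only past costs and gives $\mathcal R\le\frac l2S_k$.

The costs in Theorem 4 are in general not separable in $x$ and $u$. For the integrator $A=B=1$ they can be chosen separable (Appendix B, Step 3). For that system, the lower bound holds within the cost class of Nonhoff and Müller (2020).

**Remark 7.** For tracking costs, Theorem 3 implies a bound of the form proved by Nonhoff and Müller (2020), with different constants. Let $\zeta_t=(\theta_t,\eta_t)$ and $y'_t=\eta_t-K\theta_t$. Then $\zeta_t=(\sum_iN_i)y'_t$, so the trajectory $z'=z^0+Ny'$ satisfies $\|z'-\zeta\|\le C(\|\Delta\zeta\|+\|x_0\|)$. Optimality of $z^*$ gives $\alpha\|z^*-\zeta\|^2\le l\|z'-\zeta\|^2$. Hence
$$S_1\le\big(\|\Delta\zeta\|+2\|z^*-\zeta\|\big)^2\le C\kappa\big(\|\Delta\zeta\|^2+\|x_0\|^2\big).$$
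Section 4 shows that no converse inequality holds in general.

For $k=1$ and $p=0$, one gradient per step, measured at the actual state and input, suffices if one accepts an extra factor $\sqrt\kappa$. The proof is at the end of Appendix A.

**Proposition 8.** *Let Assumptions 1 and 2 hold. Apply $u_t=Kx_{t-1}+y_t$, where $y_t=0$ for $t\le\mu+1$ and*
$$y_t=y_{t-1}-\frac1{4(\mu+1)\bar l}\sum_{i=0}^\mu N_i^\top\nabla L_{t-\mu-1+i}(z_{t-\mu-1+i})$$
*afterwards. Then $\mathcal R\le C\,l\kappa\,(S_1+\|x_0\|^2)$.*

## 4. Example

The following example can be solved by hand, and it meets all assumptions of Nonhoff and Müller (2020). Let
$$x_t=\tfrac53x_{t-1}+\tfrac43u_t,\qquad x_0=0,\qquad L_t(x,u)=\tfrac12(x-\theta_t)^2+\tfrac12(u-\eta_t)^2,$$
with the steady states $(\theta_t,\eta_t)=(-1)^t(2,-1)$. Their squared path length is at least $20(T-1)$.

Every trajectory satisfies $2x_t-u_t=\frac54(x_t+x_{t-1})$. The cross terms in the total cost therefore telescope:
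$$\sum_{t=1}^TL_t(z_t)=\tfrac12\|z\|^2-\tfrac54(-1)^Tx_T+\tfrac52T. \tag{7}$$
Comparison with $z=0$ gives $\|z^*\|\le5/2$, so $S_1\le25$ for every $T$. Algorithm 1 with $k=1$ and the controller of Proposition 8 thus have bounded regret.

The algorithm of Nonhoff and Müller (2020) has linear regret here, for all step sizes admitted by their theorem. These are $1-1/\sqrt2<\gamma_v\le1$ and $0.7<\gamma_x\le1$. In their notation, the closed loop is
$$v_t=(1-\gamma_v)v_{t-1}+\gamma_v\eta_{t-1},\qquad x_t=(1-\gamma_x)\big(\tfrac53x_{t-1}+\tfrac43v_t\big)+\gamma_x\theta_{t-1}.$$
Both recursions are stable. Hence $(-1)^tv_t\to V=\gamma_v/(2-\gamma_v)\le1$, and
$$(-1)^tx_t\to\frac{\frac43(1-\gamma_x)V-2\gamma_x}{1+\frac53(1-\gamma_x)}\le-\frac23 .$$
By (7), $\mathcal R\ge\frac12\|z\|^2-\frac54\|z\|\ge(\frac29-o(1))T$.

Equation (7) also shows that every trajectory costs at least $\frac52T-\frac{25}{32}$, although $\min L_t=0$. No analysis that replaces the optimal cost by the sum of the stagewise minima can give a sublinear bound for this example.

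## 5. Conclusion

For unconstrained controllable linear systems with strongly convex and smooth costs, the variation of the optimal trajectory bounds the regret uniformly in the horizon. For $A\ne0$ and large $\kappa$, we determined the optimal coefficient for every order of differences. It is determined up to a constant factor for previews $p\le\sqrt\kappa$, and up to a constant in the exponent beyond that.

We did not optimize the dependence on $(A,B,k)$. We also leave open whether the factor $\kappa$ in Proposition 8 is necessary for algorithms that use a single gradient per step.

## Appendix A. Proofs of Theorem 3 and Proposition 8

We need three lemmas. The first rearranges the standard potential inequality for the accelerated method (see Bansal and Gupta, 2019).

**Lemma 9.** *For all $r\ge0$ and all sequences $a$,*
$$J(Y_r(a))-J^*+\frac{\sigma_r}2\|G_r(a)\|^2\le\langle G_r(a),a-y^*\rangle. \tag{A.1}$$
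*Moreover,*
$$\|Y_{r_*}(a)-y^*\|\le2^{-k-1}\|a-y^*\|,\qquad J(Y_{r_*}(a))-J^*\le\tfrac1{16}\big(J(a)-J^*\big). \tag{A.2}$$

*Proof.* Convexity, smoothness and $\nabla J(y^*)=0$ give (Nesterov, 2018, Theorem 2.1.5)
$$J(a)-J^*+\frac1{2\bar l}\|\nabla J(a)\|^2\le\langle\nabla J(a),a-y^*\rangle. \tag{A.3}$$
This proves (A.1) for $r=0$.

For $r\ge1$, put $\pi_i=i/(2\bar l)$, $\Gamma_i=\sum_{i'\le i}\pi_{i'}=i(i+1)/(4\bar l)$ and $g^i=\nabla J(\tilde y^i)$. Then $\bar l\pi_i^2\le\Gamma_i$ and $\Gamma_i\tilde y^i=\Gamma_{i-1}y^{i-1}+\pi_iv^{i-1}$. Smoothness and then convexity yield
$$\begin{aligned}\Gamma_i\big(J(y^i)-J^*\big)&\le\Gamma_i\big(J(\tilde y^i)-J^*\big)-\tfrac12\pi_i^2\|g^i\|^2\\&\le\Gamma_{i-1}\big(J(y^{i-1})-J^*\big)+\pi_i\langle g^i,v^{i-1}-y^*\rangle-\tfrac12\pi_i^2\|g^i\|^2\\&=\Gamma_{i-1}\big(J(y^{i-1})-J^*\big)+\tfrac12\|v^{i-1}-y^*\|^2-\tfrac12\|v^i-y^*\|^2.\end{aligned}$$
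Sum over $i$, insert $v^r=a-\Gamma_rG_r(a)$, and divide by $\Gamma_r$. Since $\Gamma_r\ge\sigma_r$, this gives (A.1).

By (A.1), Young's inequality and strong convexity,
$$\frac{\bar\alpha}2\|Y_r(a)-y^*\|^2\le J(Y_r(a))-J^*\le\frac{\|a-y^*\|^2}{2\sigma_r}\le\frac{J(a)-J^*}{\bar\alpha\sigma_r}.$$
Now (A.2) follows from $1/(\bar\alpha\sigma_{r_*})=8\bar\kappa/(r_*+1)^2\le4^{-k-1}$. ∎

The second lemma bounds the forecast error $d=y^*-w$. Define
$$X=\|d\|/W+\|\Delta d\|.$$

**Lemma 10.** $X\le10\,(2W)^{k-1}\|\Delta^ky^*\|$.

*Proof.* All operators below are polynomials in $q$, so they commute. We have $\|M\|\le1$ and $\Delta M=(q^W-q^{2W})/W$. Moreover, $I-M=\Delta U$, where
$$U=\frac1W\sum_{i=W}^{2W-1}(I+q+\dots+q^{i-1}),\qquad\|U\|\le2W.$$
From $F=M\sum_{i=0}^{k-1}(I-M)^i$ we obtain $\|F\|\le2^k$ and $\|\Delta F\|\le2^{k+1}/W$. By (3),
$$d=U^k\Delta^ky^*+F\big(y^*-Y_{r_*}(w)\big). \tag{A.4}$$
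By (A.2), the last term has norm at most $\|d\|/2$. Thus
$$\|d\|/W\le4(2W)^{k-1}\|\Delta^ky^*\|.$$
Applying $\Delta$ to (A.4) and using $\|\Delta U\|\le2$ gives
$$\|\Delta d\|\le2(2W)^{k-1}\|\Delta^ky^*\|+\|d\|/W\le6(2W)^{k-1}\|\Delta^ky^*\|.$$
Adding the last two estimates proves the claim. ∎

Smoothness alone bounds the regret of the forecast by $\frac{\bar l}2\|d\|^2\le\frac{\bar l}2W^2X^2$. The third lemma shows that the correction saves a factor of order $W(r+1)$.

**Lemma 11.** *The sequence $a$ in (4) satisfies $J(Y_r(a))-J^*\le WX^2/\gamma$.*

*Proof.* Let $g=G_r(a)$ and $\rho=1-1/W\ge1/2$. Then $g=h-\rho qh$, so $\|h\|\le W\|g\|$. Consequently,
$$\|\Delta h\|=\|g-qh/W\|\le2\|g\|,\qquad\|h-q^Dh\|\le2D\|g\|.$$
Since $a-y^*=-\gamma q^Dh-d$ and $2\gamma D=\sigma_r/2$, inequality (A.1) gives
$$J(Y_r(a))-J^*\le-\gamma\langle g,h\rangle-\langle g,d\rangle. \tag{A.5}$$
From $2\langle qh,h\rangle\le\|qh\|^2+\|h\|^2=2\|h\|^2-\|h_T\|^2$ we obtain
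$$\langle g,h\rangle\ge\|h\|^2/W+\|h_T\|^2/4 .$$
Summation by parts gives
$$\langle g,d\rangle=\frac1W\langle h,d\rangle-\rho\sum_{t<T}\langle h_t,(\Delta d)_{t+1}\rangle+\rho\langle h_T,d_T\rangle\ge-\|h\|X-\|h_T\|\|d_T\|.$$
Insert both estimates in (A.5), and maximize separately over $\|h\|$ and $\|h_T\|$. This yields
$$J(Y_r(a))-J^*\le\frac{WX^2}{4\gamma}+\frac{\|d_T\|^2}{\gamma}.$$
Finally, $\|d_T\|^2=\langle\Delta d,d+qd\rangle\le2\|\Delta d\|\|d\|\le WX^2/2$. ∎

*Proof of Theorem 3.* Since $N$ commutes with $\Delta$, inequality (2) gives
$$\|\Delta^ky^*\|^2\le(1+\|K\|)^2\|\Delta^k(z^*-z^0)\|^2\le C\big(S_k+\|x_0\|^2\big). \tag{A.6}$$
We have $W\le C\sqrt\kappa$ and $1/\gamma\le64\mu\bar l/(r+1)$. Combining (5), (A.2), (A.6) and Lemmas 10 and 11,
$$\mathcal R\le C\,l\kappa^{k-1/2}\,\frac{16^{-j}}{r+1}\,\big(S_k+\|x_0\|^2\big).$$
The definitions of $r$ and $j$ imply $p+1\le3\mu(r+1)(j+1)$. Hence
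$$\frac{16^{-j}}{r+1}\le\frac{3\mu\,8^{-j}}{p+1}\le\frac{24\mu}{p+1}\,8^{-p/(3\mu r_*)}.$$
The theorem follows because $r_*\le C\sqrt\kappa$. ∎

*Proof of Proposition 8.* In this proof, let $D=\mu+1$, $\gamma=1/(4D\bar l)$, $g=\nabla J(y)$ and $h_t=\sum_{s\le t}g_s$. By (6), the controller is $y=-\gamma q^Dh$. Put $e=-\gamma h-y^*$. Then
$$\|y-y^*-e\|\le\gamma D\|g\|=\frac{\|g\|}{4\bar l}\le\frac14\|y-y^*\|.$$
Since $\gamma g=-\Delta e-\Delta y^*$ and $\langle\Delta e,e\rangle\ge0$, inequality (A.3) and strong convexity give
$$\mathcal R\le\langle g,e\rangle\le\frac{\|\Delta y^*\|\,\|e\|}\gamma\le\frac{5\|\Delta y^*\|}{4\gamma}\sqrt{\frac{2\mathcal R}{\bar\alpha}}.$$
Thus $\mathcal R\le50D^2\bar l\bar\kappa\|\Delta y^*\|^2$. Apply (A.6) with $k=1$. ∎

## Appendix B. Proof of Theorem 4

We construct an optimal trajectory shaped like a smooth bump of width about $\sqrt\kappa$. It starts to rise before the costs reveal its sign. The first cost that reveals the sign penalizes a wrong position with a weight of order $l$, and velocity always carries such a weight. In Steps 1–3, sequences are indexed by $\mathbb Z$, and $N$ acts by convolution.

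**Step 1: position and velocity.** There is a steady state $\bar z=(\bar\theta,\bar\eta)$ with $A\bar\theta\ne0$. Otherwise, every steady state would satisfy $\theta=B\eta$ and would be determined by $\eta$. The steady states form a space of dimension at least $m$, so every $\eta$ would occur, and $AB=0$. Controllability would then force $\operatorname{rank}B=n$, and hence $A=0$.

Choose $b$ with $b^\top A\bar\theta=1$. Define $b_0,b_1\in\mathbb R^{n+m}$ by
$$b_0^\top z=b^\top Ax,\qquad b_1^\top z=b^\top\big((A-I)x+Bu\big).$$
Then $b_0^\top\bar z=1$ and $b_1^\top\bar z=0$. Every trajectory of (1) satisfies
$$b_1^\top z_t=b_0^\top z_t-b_0^\top z_{t-1}. \tag{B.1}$$
Let $\bar y=\bar\eta-K\bar\theta$, so that $\bar z=\sum_iN_i\bar y$.

**Step 2: a smooth trajectory.** Fix a smooth function $\psi$ with $\psi(s)=e^{-|s|}$ for $|s|\ge1$ and $|\psi'|+|\psi''|>0$ everywhere. For instance, take $\psi=e^{-\phi}$, where $\phi$ is smooth and even, $\phi(s)=|s|$ for $|s|\ge1$, $\phi'>0$ on $(0,\infty)$, and $\phi''(0)>0$. Each derivative of $\psi$ is $O(e^{-|s|})$, and
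$$|\psi'(s)|+|\psi''(s)|\ge ce^{-|s|}. \tag{B.2}$$

Let $\tau\ge\tau_0$ be an integer, where $\tau_0\ge\mu+1$ is sufficiently large in terms of $(A,B,k)$. Put
$$y^\circ_t=\psi(t/\tau)\bar y,\qquad z^\circ=Ny^\circ,\qquad\xi_t=b_0^\top z_t^\circ,\qquad\beta=\frac1{2\cosh(1/\tau)-2}=\tau^2+O(1).$$
Each $\xi_t$ is a linear combination of $\psi((t-i)/\tau)$, $0\le i\le\mu$, with fixed coefficients that sum to one. By Taylor's theorem, each of the four quantities
$$\|z_t^\circ-\xi_t\bar z\|,\quad|\xi_t-\psi(t/\tau)|,\quad|\tau(\Delta\xi)_t-\psi'(t/\tau)|,\quad|\beta(\Delta^2\xi)_{t+1}-\psi''(t/\tau)| \tag{B.3}$$
is at most $Ce^{-|t|/\tau}/\tau$. Similarly, $\|(\Delta^kz^\circ)_t\|\le C\tau^{-k}e^{-|t|/\tau}$, so
$$\|\Delta^kz^\circ\|^2\le C\tau^{1-2k}. \tag{B.4}$$

**Step 3: costs for which $z^\circ$ is stationary.** Let $t_0=-2\tau$. Put $\omega_{t_0}=\beta$, and $\omega_t=1$ for $t\ne t_0$. Define steady states $\zeta_t$ and errors $e_t$ by
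$$\zeta_t=\Big(\xi_t-\frac\beta{\omega_t}(\Delta^2\xi)_{t+1}\Big)\bar z,\qquad e_t=z_t^\circ-\zeta_t .$$
By (B.3), $\|\zeta_t\|\le C$. For $|t|\ge2\tau$, the numbers $\xi_{t-1},\xi_t,\xi_{t+1}$ form a geometric progression with ratio $e^{\pm1/\tau}$, so $\beta(\Delta^2\xi)_{t+1}=\xi_t$. Therefore
$$\zeta_t=0\qquad\text{for }t<t_0\text{ and for }t\ge2\tau. \tag{B.5}$$

By construction and (B.1),
$$b_0^\top e_t=\frac\beta{\omega_t}(\Delta^2\xi)_{t+1},\qquad b_1^\top e_t=(\Delta\xi)_t. \tag{B.6}$$
It follows that
$$|b_0^\top e_t|+|b_1^\top e_t|\ge ce^{-|t|/\tau}/\tau .$$
For $t\ne t_0$, this is a consequence of (B.2) and (B.3). For $t=t_0$, it follows from (B.3) and $\psi'(-2)\ne0$. Since $e_t=(z_t^\circ-\xi_t\bar z)+(b_0^\top e_t)\bar z$, another use of (B.3) gives
$$\|e_t\|\le C\big(|b_0^\top e_t|+|b_1^\top e_t|\big). \tag{B.7}$$

Let $\Pi_t$ be the orthogonal projector onto $e_t^\perp$. For any vector $z$, the vector $z-\Pi_tz$ is a multiple of $e_t$, so (B.7) applies to it. This yields $\|z\|\le C(|b_0^\top z|+|b_1^\top z|+\|\Pi_tz\|)$. Hence there are $c_1,C_1>0$, independent of $t$ and $\tau$, such that
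$$c_1I\preceq\omega_tb_0b_0^\top+\beta b_1b_1^\top+\Pi_t\preceq C_1\tau^2I .$$
Now set $\tau=\lfloor\sqrt{c_1\kappa/C_1}\rfloor$, and choose $\kappa_0$ so that $\tau\ge\tau_0$. Define
$$Q_t=\frac\alpha{c_1}\big(\omega_tb_0b_0^\top+\beta b_1b_1^\top+\Pi_t\big),\qquad l'=\frac{\alpha\beta}{c_1}.$$
Then $\alpha I\preceq Q_t\preceq lI$ and $l'\ge cl$. For $A=B=1$, we may take $b_0=(1,0)$ and $b_1=(0,1)$ and omit $\Pi_t$, which makes $Q_t$ diagonal.

With $\lambda_t=l'(\Delta\xi)_t$, equation (B.6) gives
$$Q_te_t=(\lambda_{t+1}-\lambda_t)b_0+\lambda_tb_1 .$$
For every finitely supported trajectory $z$, equation (B.1) then shows that
$$\sum_t\langle Q_te_t,z_t\rangle=\sum_t\big(\lambda_{t+1}b_0^\top z_t-\lambda_tb_0^\top z_{t-1}\big)=0 .$$
Writing $Q$ for multiplication by $Q_t$ and $N^\top$ for the adjoint of $N$, we conclude that
$$N^\top Q(Ny^\circ-\zeta)=0. \tag{B.8}$$

**Step 4: independent episodes.** For an integer $P\ge2\tau+p+\mu$, let $y^P$ equal $y^\circ$ on $[-P,P]$ and vanish elsewhere. By (B.5), the residual $N^\top Q(Ny^P-\zeta)$ is supported in $[-P-\mu,P+\mu]$. By (B.8), it equals $N^\top QN(y^P-y^\circ)$, so its norm $\delta_P$ tends to zero as $P\to\infty$.

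Let $T_0=2P+2\mu+k+1$ and $n_T=\lfloor T/T_0\rfloor$. Divide the first $n_TT_0$ time steps into $n_T$ episodes, each with local time $t\in[-P-\mu,P+\mu+k]$. Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_{n_T}$. At local time $t$ of episode $i$, use the cost
$$\tfrac12(z-\varepsilon_i\zeta_t)^\top Q_t(z-\varepsilon_i\zeta_t).$$
After the last episode, use $\frac\alpha2\|z\|^2$. These are tracking costs satisfying Assumption 1. Their Hessians do not depend on the signs.

Let $\hat y$ equal $\varepsilon_iy^P$ on episode $i$ and zero after the last episode, and let $\hat z=N\hat y$. The residuals of different episodes have disjoint supports, so $\|\nabla J(\hat y)\|=\sqrt{n_T}\,\delta_P$. Strong convexity and (2) give, for every choice of signs,
$$\|z^*-\hat z\|\le\sqrt{n_T}\,\nu\delta_P/\bar\alpha. \tag{B.9}$$
The $k$-th differences of different episodes also have disjoint supports. Thus
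$$\sqrt{S_k/n_T}\le\|\Delta^kNy^P\|+2^k\nu\delta_P/\bar\alpha .$$
The right side tends to $\|\Delta^kz^\circ\|$ as $P\to\infty$. By (B.4), for all sufficiently large $P$ and all signs,
$$S_k\le C\tau^{1-2k}n_T\le C\kappa^{1/2-k}n_T. \tag{B.10}$$

**Step 5: the regret.** Let $z$ be the trajectory of the algorithm, and put $\tilde z=z-\hat z$, which is again a trajectory of (1). Fix episode $i$ and use local time. By (B.1),
$$b_0^\top\tilde z_{t_0-p}=b_0^\top\tilde z_{t_0}-\sum_{t=t_0-p+1}^{t_0}b_1^\top\tilde z_t .$$
The square of each of the $p+1$ terms on the right carries the weight $l'$ in the corresponding quadratic form $\tilde z_t^\top Q_t\tilde z_t$. The Cauchy–Schwarz inequality gives
$$\sum_{t=t_0-p}^{t_0}\tilde z_t^\top Q_t\tilde z_t\ge\frac{l'}{p+1}\big(b_0^\top z_{t_0-p}-\varepsilon_i\xi_{t_0-p}\big)^2. \tag{B.11}$$

The vector $z_{t_0-p}$ depends only on the algorithm's own randomness and on the costs before local time $t_0$. By (B.5), it is independent of $\varepsilon_i$. The expectation of the square in (B.11) is therefore at least $\xi_{t_0-p}^2$. By (B.3), this is at least $\frac14e^{-4-2p/\tau}$.

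Let $\|\cdot\|_Q$ be the sequence norm defined by the Hessians of the costs. Since the costs are quadratic and $z^*$ is optimal,
$$\mathcal R=\tfrac12\|z-z^*\|_Q^2\ge\tfrac14\|\tilde z\|_Q^2-\tfrac l2\|z^*-\hat z\|^2 .$$
Summing (B.11) over the episodes and using (B.9), we obtain
$$\mathbb E\,\mathcal R\ge n_T\left(\frac{l'e^{-4-2p/\tau}}{16(p+1)}-\frac{l\nu^2\delta_P^2}{2\bar\alpha^2}\right).$$
Choose $P$, independently of $T$ and of the algorithm, so that (B.10) holds and the second term is at most half the first. Since $l'\ge cl$ and $\tau\ge c\sqrt\kappa$, the claimed regret bound holds on average over the signs. It therefore holds for at least one fixed choice of signs, and (B.10) holds for that choice as well. ∎
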